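\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Di}{D^{-i}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\slearn}{\sigma_{\mathrm{learn}}}
\newcommand{\sunl}{\sigma_{\mathrm{unlearn}}}
\newcommand{\dm}{\delta_{\mathrm m}}
\newcommand{\ds}{\delta_{\mathrm s}}
\newcommand{\Nh}{\widehat N}

\title{Certified Per-Instance Unlearning\\ for Noisy Training with Arbitrary Smooth Losses}
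\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Per-instance unlearning adapts the noise injected at deletion time to the influence of the deleted point. For noisy gradient descent, Benarroch, Atif and Capp\'e certified such a calibration for ridge regression and left other losses open. We solve this problem under their standing assumption alone, hence for every smooth convex objective, without changing the learning or unlearning dynamics. The noise level can be deterministic, as in their work, or it can be computed from the gradient norms logged during the one training run that took place. Using these norms directly can break the guarantee, and we show that one scalar Laplace perturbation repairs it. When the curvature is proportional to the sample size $n$, the repair raises the total noise by a factor $1+O(n^{-1/2})$, uniformly in the dimension, the horizons and the learning noise. For ridge regression, we recover the earlier certificate and remove its $\sqrt{\log T}$ growth with the training horizon. A lower bound for logistic regression shows that our leading term cannot be reduced in general. We also certify random mini-batch training and locally stable non-convex training.
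\end{abstract}

\section{Introduction}
\label{sec:intro}

The operator of a trained model may be asked to erase the contribution of one training example. Certified unlearning answers such a request without retraining: a short randomized procedure is applied to the model, and its output is proved hard to distinguish from that of a pipeline which never saw the example \citep{ginart,sekhari}. A standard procedure is noisy gradient descent on the retained data \citep{chien}. Its noise is usually set by a worst-case bound on the gradients, although most examples have far smaller gradients \citep{thudi}.

\citet{bac} introduced \emph{certified per-instance unlearning}, in which the noise depends on the request. For deterministic training with contractive updates, they show that it suffices to take the noise proportional to a discounted sum $N_i$ of the gradient norms of the deleted point. With noisy training this sum is random. Their accountant then needs a deterministic bound on every one of its $T$ terms, which they derive from the Gaussian law of the iterates of ridge regression. They leave open the extension to other losses and to non-convex dynamics, and they identify random mini-batches as a further obstacle.

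Two difficulties arise outside the quadratic case. First, the law of the iterates is unknown. We address this with an accountant that depends on the training run through a single scalar $\Nh_i$. This scalar is a Lipschitz function of the Gaussian training noise, so it concentrates whatever the loss, and no union bound over iterations is needed. Second, the value around which it concentrates is also unknown, and estimating it by simulation costs as much as retraining. One would like to use the value observed during training. The unlearning noise level is then correlated with the training noise, and we show that this correlation can violate the guarantee even when the fluctuations of $\Nh_i$ are arbitrarily small. Our remedy is to add a Laplace variable to $\Nh_i$. Given the perturbed value, the training noise can be coupled with fresh Gaussian noise at a small distance, almost surely. The dependence thus becomes a small extra displacement of the trained model, which the unlearning steps absorb.

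Theorem~\ref{thm:main} is our main result. It extends the ridge certificate of \citet[Theorem~4.3]{bac} to all smooth convex objectives, including logistic and softmax regression. Theorems~\ref{thm:local} and~\ref{thm:sgd} treat locally stable non-convex training and Poisson mini-batches. Section~\ref{sec:comparisons} compares the noise levels on ridge regression and gives two lower bounds. The proofs are in the appendices.

\section{Related Work}
\label{sec:related}

\paragraph{First-order certified unlearning.}
Gradient-based deletion is certified by \citet{neel}, \citet{chien}, \citet{koloskova} and \citet{mu}, the last three allowing non-convex losses. In these works the noise does not depend on the gradients of the deleted point. The sequential method of \citet{bacseq} allows noisy training with smooth strongly convex objectives. It adapts the noise to the size of each request, but bounds every gradient by a common Lipschitz constant. To our knowledge, the ridge theorem of \citet{bac} is the only earlier certificate that calibrates noisy fine-tuning to the deleted point after noisy training.

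\paragraph{Data-dependent calibration.}
\citet{guo} certify a Newton step through its gradient residual. \citet{kuang} adapt the variance added to Newton updates to the deleted records, starting from the exact empirical minimizer. \citet{heinzler} use a sensitivity that depends on the retain set. Our sensitivity depends in addition on the randomness of a finite training run, and this dependence is the source of the difficulty.

\paragraph{Individual privacy.}
Individual filters \citep{feldmanzrnic,koskela} use realized gradient norms under a budget fixed beforehand, and account for the whole trajectory. \citet{sepahvand}, building on \citet{thudi}, give per-instance R\'enyi bounds for unlearning after stochastic gradient descent. These bounds involve a distance to stationarity and expectations over the training law, and the expectations are estimated by Monte Carlo from one run. Our single-run certificates account for the error of using one run.

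\paragraph{Tools.}
Our accountant is a variant of the shifted interpolation of \citet{bok}, which refines amplification by iteration \citep{feldman,altschuler}. Its bounded steering drift is in the spirit of coupling by change of measure \citep{arnaudon}, and we use the Cauchy--Schwarz allocation of shifts found in \citet{bok} and \citet{bac}. Perturbing a statistic before acting on it is a familiar idea from propose-test-release \citep{dworklei} and selective inference \citep{tian}. Our mini-batch proof uses it as in typical stability \citep{bassily}. The transport inequality behind our coupling is due to \citet{kmp}.

\section{Certified Per-Instance Unlearning}
\label{sec:framework}

\subsection{Problem Setting}

A dataset $D$ of $n$ examples defines differentiable losses $\ell_1,\dots,\ell_n$ on $\R^p$ and the objective $f_D=\sum_j\ell_j+\rho$, where the regularizer $\rho$ may be zero. Matrix parameters are vectorized. The request is to delete example $i$, which leaves the retain set $\Di$ and the objective $f_{\Di}=f_D-\ell_i$. We fix a step size $\eta$, an initialization $\theta_0$, and horizons $T\ge2$ and $K\ge1$. The gradient maps are
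\[
\phi(\theta)=\theta-\eta\nabla f_D(\theta),\qquad \phi'(\theta)=\theta-\eta\nabla f_{\Di}(\theta).
\]

\paragraph{Learning.}
With independent $\xi_k\sim\mathcal N(0,I_p)$ and $\gamma:=\sqrt{2\eta}\,\slearn$, training runs
\[
\theta_{k+1}=\phi(\theta_k)+\gamma\,\xi_k,\qquad 0\le k<T.
\]

\paragraph{Unlearning.}
A level $\sunl\ge0$ is chosen, and $\theta_{T+K}$ is released after the steps
\[
\theta_{k+1}=\phi'(\theta_k)+\sqrt{2\eta}\,\sunl\,\xi_k,\qquad T\le k<T+K.
\]
The \emph{reference run} at level $\sigma$ uses $\phi'$ in both phases, with noise levels $\slearn$ and then $\sigma$. We denote its output by $\theta'_{T+K}(\sigma)$.

\subsection{Defining Per-Instance Unlearning}

\citet[Definition~3.1]{bac} consider a level that is a deterministic function of the request. We also allow it to depend on the training run and on fresh randomness.

\begin{definition}[$(\eps,\delta)$ per-instance unlearning]
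\label{def:unlearning}
A level $\sunl$ satisfies $(\eps,\delta)$ per-instance unlearning for the request $(D,i)$ if there is a random variable $\sigma'$, independent of all the randomness of the reference run, such that for every measurable $S\subset[0,\infty)\times\R^p$,
\begin{equation}
\label{eq:def}
\Prob\bigl((\sunl,\theta_{T+K})\in S\bigr)\le e^\eps\,\Prob\bigl((\sigma',\theta'_{T+K}(\sigma'))\in S\bigr)+\delta .
\end{equation}
If $\sunl$ is deterministic, we require $\sigma'=\sunl$.
\end{definition}

For a deterministic level this is exactly the earlier definition. For a random level it keeps the same meaning: the level is treated as disclosed, and the reference depends on the deleted point only through this one number. The independence requirement is what ensures this. Without it, the correlation between the level and the reference noise could carry further information on the point.

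\section{Per-Instance Privacy Accounting}
\label{sec:accounting}

\begin{assumption}
\label{ass:lip}
The maps $\phi$ and $\phi'$ are $c$-Lipschitz for some $c>0$.
\end{assumption}

With $c\le1$, this is the standing assumption of \citet{bac}. For $L$-smooth objectives and $\eta=1/L$, it holds with $c=1$ under convexity and with $c=1-\eta m$ under $m$-strong convexity, $m<L$. We let $\beta_i>0$ be a Lipschitz constant of $\nabla\ell_i$. This adds no hypothesis, since $\eta\nabla\ell_i=\phi'-\phi$. For logistic regression one may take $\beta_i=\|x_i\|^2/4$.

\subsection{Per-Instance Sensitivities}

The sensitivities $\Delta_{i,k}:=\eta\|\nabla\ell_i(\theta_k)\|$, $k<T$, are observed during training. With the weights $w_k:=c^{T+K-1-k}$, define for $0\le j\le T$
\[
M_{i,j}:=\sum_{k=j}^{T-1}w_k\Delta_{i,k},\qquad
V_j:=\gamma^2\sum_{k<j}w_k^2,\qquad
V(\sigma):=V_T+2\eta\sigma^2\sum_{k=T}^{T+K-1}w_k^2 .
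\]
The total discounted sensitivity is $N_i:=M_{i,0}$, and $V(\sigma)$ is the total discounted noise variance.

Let $\mu(\eps,\delta)$ be the largest $\mu$ for which $\mu$-Gaussian differential privacy (GDP) implies an $(\eps,\delta)$ guarantee (Appendix~\ref{app:gdp}). For a target $\mu>0$, we define the \emph{effective sensitivity}
\begin{equation}
\label{eq:Nhat}
\Nh_i:=\max_{0\le j\le T}\ \tfrac12\Bigl(M_{i,j}+\sqrt{M_{i,j}^2+4\mu^2V_j}\Bigr).
\end{equation}
It is nondecreasing in each $\Delta_{i,k}$ and satisfies
\begin{equation}
\label{eq:sandwich}
\max\bigl\{N_i,\mu\sqrt{V_T}\bigr\}\le\Nh_i\le N_i+\mu\sqrt{V_T}.
\end{equation}
A number $R\in\R$, meant as an upper bound on $\Nh_i$, is converted into the noise level
\[
\sigma(R):=\min\bigl\{\sigma\ge0:\ \mu\sqrt{V(\sigma)}\ge R\bigr\}.
\]
The effect of the training noise on $\Nh_i$ is measured by
\[
\kappa_i:=\eta\beta_i\sum_{k<T}\min\{c,1\}^k .
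\]
We always have $\kappa_i\le\eta\beta_iT$, and $\kappa_i\le\beta_i/m$ when $c=1-\eta m<1$.

\subsection{Noisy Training: Smooth Losses}

\begin{theorem}[Certified per-instance unlearning with noisy training]
\label{thm:main}
Let Assumption~\ref{ass:lip} hold and let $\slearn>0$. Split $\delta=\dm+\ds$ with $\dm,\ds>0$, and set $\mu=\mu(\eps,\dm)$ and $t=\log(1/\ds)$.

\medskip\noindent\textbf{(i) Bounding $\Nh_i$ with high probability.}
We have $\Prob(\Nh_i>R)\le\ds$ for each of
\[
R_{\mathrm{mean}}=\E\Nh_i+\kappa_i\sqrt{2tV_T},\qquad
R_{\mathrm{gd}}=\Nh_i^{\mathrm{gd}}+\kappa_i\sqrt{V_T}\bigl(\sqrt p+\sqrt{2t}\bigr),\qquad
R_{\mathrm{pilot}}=\Nh_i^{\mathrm{pilot}}+2\kappa_i\sqrt{tV_T}.
\]
Here $\Nh_i^{\mathrm{gd}}$ and $\Nh_i^{\mathrm{pilot}}$ are given by~\eqref{eq:Nhat}, with the same $V_j$, using the sensitivities of noiseless gradient descent on $D$ and of an independent training run on $D$, respectively.

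\medskip\noindent\textbf{(ii) Calibrating independently of the run.}
Let $R$ be deterministic, or independent of $(\xi_k)$, with $\Prob(\Nh_i>R)\le\ds$. Then $\sunl=\sigma(R)$ satisfies $(\eps,\delta)$ per-instance unlearning.

\medskip\noindent\textbf{(iii) Calibrating from the run itself.}
Let $\zeta$ be an independent variable with density $\frac12e^{-|z|}$, and set
\begin{equation}
\label{eq:Rrun}
R_{\mathrm{run}}=\Nh_i+\tau\,(2t+\zeta),\qquad \tau=\sqrt{\kappa_i(1+\kappa_i)V_T/t}\,.
\end{equation}
Then $\sunl=\sigma(R_{\mathrm{run}})$ satisfies $(\eps,\delta)$ per-instance unlearning.

\medskip\noindent
In (ii) and (iii), $\sigma'$ has the law of $\sunl$, and~\eqref{eq:def} also holds with the two probabilities exchanged and $\delta$ replaced by $\dm+e^\eps\ds$.
\end{theorem}

The levels $\sigma(R_{\mathrm{mean}})$ and $\sigma(R_{\mathrm{gd}})$ are deterministic, so they answer the question of \citet{bac} under the original definition. No upper bound on $\slearn$ is required and no quadratic program has to be solved. As $\slearn\to0$, all four calibrations tend to their formula for deterministic training, at target $(\eps,\dm)$.

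Computing $R_{\mathrm{gd}}$ or $R_{\mathrm{pilot}}$ takes one auxiliary run, shared by all $n$ possible requests. Part~(iii) takes none, and its price is small. By~\eqref{eq:sandwich} and the Laplace tail, with probability at least $1-\ds$,
\begin{equation}
\label{eq:overhead}
\sqrt{V(\sunl)}\ \le\ \frac{\Nh_i}{\mu}\Bigl(1+\frac3\mu\sqrt{\kappa_i(1+\kappa_i)\,t}\Bigr).
\end{equation}
If the sum $f_D$ and its retain version have curvature $m$ proportional to $n$, and $\beta_i$ is bounded, then $\kappa_i=O(1/n)$. At a fixed privacy target the last factor is then $1+O(n^{-1/2})$, uniformly in $p$, $T$, $K$ and $\slearn$.

Evaluating $\Nh_i$ takes $O(T)$ operations from the logged gradient norms. If only the scalar $N_i$ is stored for each point, one may use $\frac12\bigl(N_i+(N_i^2+4\mu^2V_T)^{1/2}\bigr)$ in place of $\Nh_i$ (Appendix~\ref{app:main}). The logs are internal and are not released. To delete a group, replace $\ell_i$ by the sum of its losses.

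\subsection{Noisy Training: Non-Convex Objectives}

Theorem~\ref{thm:main} allows $c>1$, but its noise level then grows geometrically with $T$. During training, the global constant can be replaced by local ones.

\begin{theorem}[Certificate from local stability]
\label{thm:local}
Let $(\bar\theta_k)$ be noiseless gradient descent on $D$, and let $\slearn>0$. For $k<T$, suppose that on the closed ball $\Omega_k$ of center $\bar\theta_k$ and radius $r_k$, the maps $\phi,\phi'$ are $c_k$-Lipschitz, $c_k>0$, and $\nabla\ell_i$ is $\beta_i$-Lipschitz. For $k\ge T$, let $c_k>0$ be any global Lipschitz constant of $\phi'$. Set $v_0=b_0=0$ and
\[
v_{k+1}=c_k^2v_k+\gamma^2,\qquad b_{k+1}=c_kb_k+\eta\|\nabla\ell_i(\bar\theta_k)\|.
\]
Form all sums with the weights $w_k=\prod_{l=k+1}^{T+K-1}c_l$, and take $\kappa_i=\eta\beta_i\sum_{k<T}w_k\sqrt{v_k/V_T}$. If, for some $\delta'\in(0,1)$,
\begin{equation}
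\label{eq:radius}
r_k\ge b_k+\sqrt{v_k}\Bigl(\sqrt p+\sqrt{2\log(T/\delta')}\Bigr)\qquad\text{for all }k<T,
\end{equation}
then $\sigma(R_{\mathrm{gd}})$ and $\sigma(R_{\mathrm{run}})$ satisfy $\bigl(\eps,\delta+(1+e^\eps)\delta'\bigr)$ per-instance unlearning.
\end{theorem}

Suppose, for example, that both objectives are $C^2$ and that $\bar\theta_k$ converges to a point where both Hessians have their spectrum in $(0,2/\eta)$. With a small fixed radius, the training constants $c_k$ can be taken below some $\bar c<1$ after finitely many steps. Then $v_k$, $b_k$, $\kappa_i$ and $R_{\mathrm{gd}}$ are bounded in $T$. Condition~\eqref{eq:radius} asks that the training noise and the influence of the point be small compared with this radius.

\subsection{Random Mini-Batches}

Suppose now that each step of both phases draws a batch $B_k$, which contains each available example independently with probability $q$. The step uses the gradient of $f_{B_k}=\sum_{j\in B_k}\ell_j+\rho$, and the batches are not disclosed. Let $I=\{k<T:i\in B_k\}$, and set $\Delta_{i,k}=0$ for $k\notin I$. We allow $\slearn=0$, which is plain stochastic gradient descent.

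\begin{theorem}[Certificate with Poisson mini-batches]
\label{thm:sgd}
Assume that $\theta\mapsto\theta-\eta\nabla f_B(\theta)$ is $c$-Lipschitz for every batch $B$, and that $\|\nabla\ell_j\|\le C$ for $j\ne i$. Write $\eps=\eps_1+\eps_2$ with $\eps_1,\eps_2>0$, and set $\mu=\mu(\eps_2,e^{-\eps_1}\delta/2)$ and $x=\log(6/\delta)$. For $0\le l<T$, let $g_l=\eta\beta_i\,c^{T+K-2-l}\,|\{k\in I:k>l\}|$, and put
\[
r_I=\Bigl(2x\,(\gamma^2+nq\,\eta^2C^2)\sum_{l<T}g_l^2\Bigr)^{1/2}+\frac{x\eta C}{3}\max_{l<T}g_l .
\]
Then, with $\zeta$ as in Theorem~\ref{thm:main}, the level $\sunl=\sigma\bigl(\Nh_i+r_I(x+\zeta)/\eps_1\bigr)$ satisfies $(\eps,\delta)$ per-instance unlearning.
\end{theorem}

The worst-case constant $C$ enters only through the margin. Take $c=1$, $\slearn=0$, $\eta=O(1/n)$ and a bounded number $qT$ of epochs, with $\beta_i$ and $C$ bounded. Then $\Nh_i$ equals $\eta|I|$ times the average observed gradient norm of the point, while $r_I=\eta|I|\cdot O(\sqrt{x/n}+x/n)$.

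\section{Comparisons and Lower Bounds}
\label{sec:comparisons}

We return to full batches and to the notation of Theorem~\ref{thm:main}. The comparisons are analytical; we report no experiments.

\paragraph{Ridge regression.}
Let $\ell_j(\theta)=\frac12\|x_j^\top\theta-y_j\|^2$, $\rho(\theta)=\frac\lambda2\|\theta\|^2$ and $c=1-\eta\lambda>0$. Theorem~4.3 of \citet{bac} replaces $\Delta_{i,k}$ by its $(1-\ds/T)$-quantile $s_k$ and forms $N^s=\sum_{k<T}w_ks_k$. It certifies the level $\sigma(N^s)$ provided that
\begin{equation}
\label{eq:feas}
\mu^2V_j\le N^s\sum_{k<j}w_ks_k,\qquad j=1,\dots,T.
\end{equation}
When~\eqref{eq:feas} fails, a quadratic program gives a level that is at least $\sigma(N^s)$.

\begin{corollary}[Improvement for ridge regression]
\label{cor:ridge}
(a) Under~\eqref{eq:feas}, the value $R=N^s$ is admissible in Theorem~\ref{thm:main}(ii). The smallest admissible deterministic $R$ therefore never requires more noise than the earlier certificate.

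(b) Let $\lambda>0$ and $x_i\ne0$, and let $T\to\infty$ with all else fixed. Then $\sigma(N^s)=\Omega(\sqrt{\log T})$, whereas $\sigma(R_{\mathrm{mean}})$ and $\sigma(R_{\mathrm{gd}})$ are bounded and $\sigma(R_{\mathrm{run}})$ is bounded in probability.
\end{corollary}

The quadratic-program certificate is also a special case of our accountant (Appendix~\ref{app:allocation}). At a given finite $T$, the explicit margins of Theorem~\ref{thm:main} need not be smaller than those of the ridge formula, which uses the exact law of the iterates.

\paragraph{Tightness of the leading term.}
The next bound holds for the true output distributions, whatever accountant is used.

\begin{proposition}[Lower bound for logistic regression]
\label{prop:lower}
Let $\ell_j(\theta)=\log(1+e^{-y_jx_j^\top\theta})$ with $y_j=\pm1$, and let $\rho(\theta)=\frac\lambda2\|\theta\|^2$, $\eta=1/L$ and $c=1-\eta\lambda$. Suppose that $x_i\ne0$ is orthogonal to the other feature vectors and that $\delta+\ds<1$. Every deterministic level $\sigma$ that satisfies $(\eps,\delta)$ per-instance unlearning obeys
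\[
\mu(\eps,\delta+\ds)\sqrt{V(\sigma)}\ \ge\ \E N_i-\kappa_i\sqrt{2tV_T}.
\]
\end{proposition}

By~\eqref{eq:sandwich}, our level $\sigma=\sigma(R_{\mathrm{mean}})$ obeys
\[
\mu(\eps,\delta-\ds)\sqrt{V(\sigma)}\ \le\ \E N_i+\kappa_i\sqrt{2tV_T}+\mu\sqrt{V_T}.
\]
The two bounds have the same leading term $\E N_i$, with the same constant. They differ only by the shift in $\delta$ and by terms proportional to $\slearn$.

\paragraph{The perturbation cannot be dropped.}
The margin $2\tau t$ in~\eqref{eq:Rrun} tends to zero with $\kappa_i$. Without $\zeta$, no margin with this property is valid.

\begin{proposition}[Failure of plug-in calibration]
\label{prop:plugin}
Let $\eps\le0.1$ and $\delta\le0.01$. There is a family of one-dimensional convex quadratic problems, indexed by $\beta\in(0,1]$, with $\kappa_i=2\beta$ and $V_T=2$, for which the following holds. For any deterministic margin $b(\beta)$ that tends to $0$ as $\beta\to0$, the level $\sigma(\Nh_i+b(\beta))$ violates Definition~\ref{def:unlearning} for all sufficiently small $\beta$.
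\end{proposition}

\section{Conclusion}

Per-instance certification after noisy training does not require Gaussian iterates. It is enough that the trajectory depend on the noise in a Lipschitz way, as it does for every smooth convex objective, and the log of one training run then suffices to set the noise. Our non-convex result is partial: it needs local Lipschitz constants and a trajectory that stays where they apply, so it does not cover unstable training of deep networks. As in \citet{bac}, we certify one request and treat the noise level as disclosed. Combining observed sensitivities with the sequential guarantees of \citet{bacseq} remains open.

\appendix

\section{Gaussian Differential Privacy and Gaussian Inequalities}
\label{app:gdp}

For random variables $X$ and $X'$, let $\mathcal T(X,X')(\alpha)$ be the smallest type~II error of a level-$\alpha$ test of the law of $X$ against that of $X'$. Let $G(\mu)$ be this function for $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. We call $X$ and $X'$ \emph{$\mu$-close} if $\mathcal T(X,X')\ge G(\mu)$. We use three facts from \citet{dong}.
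\begin{itemize}
\item Closeness is symmetric and is preserved when the same map is applied to both variables.
\item If $X$ and $X'$ are $\mu$-close, then $\Prob(X\in S)\le e^\eps\Prob(X'\in S)+\delta_\eps(\mu)$ for all $S$, where
\[
\delta_\eps(\mu)=\Phi(-\eps/\mu+\mu/2)-e^\eps\Phi(-\eps/\mu-\mu/2)
\]
and $\Phi$ is the normal distribution function. For $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$, equality holds for a half-line $S=(u,\infty)$. The function $\delta_\eps$ is increasing, and $\mu(\eps,\cdot)$ is its inverse.
\item (Adaptive composition.) If, for each $k$ and each common past, the conditional laws of the $k$th terms of two sequences are $\mu_k$-close, then the sequences are $(\sum_k\mu_k^2)^{1/2}$-close.
\end{itemize}

\begin{lemma}[Bounded drifts]
\label{lem:drift}
Let $(\mathcal F_k)$ be a filtration, and let $\xi_k\sim\mathcal N(0,I)$ be $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. Let $h_k$ be $\mathcal F_k$-measurable with $\|h_k\|\le\mu_k$, where $\mu_k$ is deterministic. Then the finite sequences $(\xi_k+h_k)_k$ and $(\xi_k)_k$ are $(\sum_k\mu_k^2)^{1/2}$-close.
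\end{lemma}

\begin{proof}
The terms $\xi_l+h_l$, $l<k$, are $\mathcal F_k$-measurable. Given them, the law of $\xi_k+h_k$ is therefore a mixture of laws $\mathcal N(h,I)$ with $\|h\|\le\mu_k$. A level-$\alpha$ test of $\mathcal N(0,I)$ has type~II error at least $G(\mu_k)(\alpha)$ against each component, hence against the mixture. Adaptive composition concludes.
\end{proof}

We also use two known properties of a standard Gaussian vector $\xi$ of any dimension.

\begin{lemma}[{\citealp[Theorems~5.5 and~5.6]{blm}}]
\label{lem:conc}
If $F$ is $\Lambda$-Lipschitz, then $\E e^{u(F(\xi)-\E F(\xi))}\le e^{u^2\Lambda^2/2}$ for all $u\in\R$, and $\Prob\bigl(F(\xi)>\E F(\xi)+\Lambda\sqrt{2t}\bigr)\le e^{-t}$ for all $t>0$.
\end{lemma}

\begin{lemma}[{\citealp[Corollary~2.4]{kmp}}]
\label{lem:transport}
Let the probability measure $\nu$ have density $e^{-H}$ with respect to the standard Gaussian measure, with $H$ $\alpha$-Lipschitz. There is a coupling of $\tilde\xi\sim\nu$ and a standard Gaussian $\xi$ such that $\|\tilde\xi-\xi\|\le\alpha$ almost surely.
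\end{lemma}

The cited result bounds the $\infty$-Wasserstein distance by $\alpha$. That distance is attained because the set of couplings is weakly compact.

\section{Accounting with Random Sensitivities}
\label{app:accounting}

\subsection{Setting and Notation}
\label{app:setting}

To treat all three theorems together, we allow time-dependent maps, and we drop the index $i$. For $0\le k<T+K$, let $\phi_k$ and $\phi'_k$ be deterministic $c_k$-Lipschitz maps. We assume that $\phi_k-\phi'_k$ is $\eta\beta$-Lipschitz, and that $\phi_k=\phi'_k$ for $k\ge T$. For a level $\sigma$, put $\gamma_k=\gamma$ if $k<T$ and $\gamma_k=\sqrt{2\eta}\,\sigma$ otherwise. The actual run applies $\phi_k$, the reference run applies $\phi'_k$, and both add Gaussian noise of scale $\gamma_k$.

Set $w_k=\prod_{l=k+1}^{T+K-1}c_l$ for $k\ge-1$, so that $w_{k-1}=c_kw_k$. Set $\Delta_k=\|\phi_k(\theta_k)-\phi'_k(\theta_k)\|$, and define $M_j$, $V_j$, $V(\sigma)$, $\Nh$ and $\sigma(R)$ as in Section~\ref{sec:accounting}. We view $\theta_0,\dots,\theta_T$, $M_j$ and $\Nh$ as functions of the training noise $\xi=(\xi_0,\dots,\xi_{T-1})$. We write $U_\sigma(y)$ for the output of the $K$ unlearning steps started at $y$ and driven by $\xi_T,\dots,\xi_{T+K-1}$.

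\subsection{Steered Process}

In the next result, unlearning may start from a point $Y$ that depends arbitrarily on the training noise. This freedom is needed for Theorem~\ref{thm:main}(iii).

\begin{proposition}[Random-sensitivity accounting]
\label{prop:accounting}
Fix $\sigma\ge0$ and numbers $a_k\ge0$ with $\sum_ka_k^2/\gamma_k^2\le\mu^2$. When $\gamma_k=0$, we require $a_k=0$ and read the ratio as $0$. Let $\xi$ be standard Gaussian, and let $Y$ be a random vector such that $(\xi,Y)$ is independent of the unlearning noise. Put $E=w_{T-1}\|Y-\theta_T(\xi)\|$. There is a random vector $W$ that is $\mu$-close to $\theta'_{T+K}(\sigma)$ and equals $U_\sigma(Y)$ on the event
\begin{equation}
\label{eq:event}
M_j(\xi)+E\le\sum_{k=j}^{T+K-1}w_ka_k\qquad\text{for all }j=0,\dots,T.
\end{equation}
\end{proposition}

\begin{proof}
Let $X_k=\theta_k(\xi)$ for $k<T$, let $X_T=Y$, and let $X_{k+1}=\phi_k(X_k)+\gamma_k\xi_k$ for $k\ge T$. Thus $X_{T+K}=U_\sigma(Y)$. Define $W_0=\theta_0$ and
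\[
W_{k+1}=\phi'_k(W_k)+u_k+\gamma_k\xi_k ,
\]
where $u_k$ is the projection of $\phi_k(X_k)-\phi'_k(W_k)$ onto the centered ball of radius $a_k$. We take $W=W_{T+K}$.

\emph{Closeness.} Let $\mathcal F_k$ be generated by $\xi_0,\dots,\xi_{k-1}$, together with $Y$ when $k\ge T$. Then $u_k$ is $\mathcal F_k$-measurable and $\xi_k$ is independent of $\mathcal F_k$. The process $(W_k)$ is the reference recursion driven by $\xi_k+u_k/\gamma_k$ in place of $\xi_k$, with $u_k/\gamma_k=0$ if $\gamma_k=0$. By Lemma~\ref{lem:drift} and post-processing, $W$ is $\mu$-close to $\theta'_{T+K}(\sigma)$.

\emph{Meeting.} With $\Delta_k=0$ for $k\ge T$, the definition of $u_k$ gives
\[
\|\phi_k(X_k)+\gamma_k\xi_k-W_{k+1}\|
=\bigl(\|\phi_k(X_k)-\phi'_k(W_k)\|-a_k\bigr)_+
\le\bigl(c_k\|X_k-W_k\|+\Delta_k-a_k\bigr)_+ .
\]
The vector $\phi_k(X_k)+\gamma_k\xi_k$ equals $X_{k+1}$, except at $k=T-1$, where it equals $\theta_T(\xi)$. Multiplying by $w_k$, we find that $d_k:=w_{k-1}\|X_k-W_k\|$ satisfies $d_0=0$ and
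\[
d_{k+1}\le(d_k+w_k\Delta_k-w_ka_k)_++E\,\mathbf 1_{\{k=T-1\}} .
\]
By induction, $d_T\le E+\max_{0\le j\le T}\sum_{k=j}^{T-1}w_k(\Delta_k-a_k)$. The later increments are nonpositive, so
\[
d_{T+K}\le\Bigl(d_T-\sum_{k\ge T}w_ka_k\Bigr)_+\le\max_{0\le j\le T}\Bigl(M_j+E-\sum_{k\ge j}w_ka_k\Bigr)_+ .
\]
The right-hand side vanishes on the event~\eqref{eq:event}.
\end{proof}

\subsection{Shift Allocation}
\label{app:allocation}

\begin{corollary}
\label{cor:accounting}
Fix $R\in\R$, and let $\xi$, $Y$ and $E$ be as in Proposition~\ref{prop:accounting}. There is a random vector $W$ that is $\mu$-close to $\theta'_{T+K}(\sigma(R))$ and equals $U_{\sigma(R)}(Y)$ on the event $\{\Nh(\xi)+E\le R\}$.
\end{corollary}

\begin{proof}
Let $\bar R=\mu\sqrt{V(\sigma(R))}$, so that $\bar R\ge R$. If $\bar R=0$, then $E$ and all $M_j$ vanish on the event, and we take $a_k=0$. Otherwise take $a_k=\mu^2\gamma_k^2w_k/\bar R$. Then
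\[
\sum_k\frac{a_k^2}{\gamma_k^2}=\frac{\mu^4V(\sigma(R))}{\bar R^2}=\mu^2,
\qquad
\sum_{k\ge j}w_ka_k=\bar R-\frac{\mu^2V_j}{\bar R}.
\]
The $j$th term $n_j$ of the maximum in~\eqref{eq:Nhat} satisfies
\begin{equation}
\label{eq:root}
n_j\ge M_j,\qquad n_j(n_j-M_j)=\mu^2V_j .
\end{equation}
On the event we have $n_j\le\bar R-E$, hence $\mu^2V_j/\bar R\le n_j-M_j\le\bar R-E-M_j$. This is~\eqref{eq:event}.
\end{proof}

Other allocations recover the quadratic program of \citet[Appendix~B.4]{bac}. In our indexing, its feasible points satisfy $z_{k+1}=cz_k+s_k-a_k$ with $z_k\ge0$, $z_{T+K}=0$, and $s_k=0$ for $k\ge T$. Telescoping gives $\sum_{k\ge j}w_ka_k\ge\sum_{k\ge j}w_ks_k$. Thus~\eqref{eq:event} holds with $Y=\theta_T(\xi)$ whenever $\Delta_k\le s_k$ for all $k$.

\subsection{Dependence on the Training Noise}

Let $v_0=0$ and $v_{k+1}=c_k^2v_k+\gamma^2$, so that $V_k=w_{k-1}^2v_k$ for $k\le T$. Put $\Lambda=\eta\beta\sum_{k<T}w_k\sqrt{v_k}$.

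\begin{lemma}
\label{lem:lip}
(a) For $k\le T$, the map $\xi\mapsto\theta_k(\xi)$ is $\sqrt{v_k}$-Lipschitz, and $\E\|\theta_k(\xi)-\theta_k(0)\|\le\sqrt{pv_k}$. The same holds for the reference run.

(b) The map $\xi\mapsto\Nh(\xi)$ is $\Lambda$-Lipschitz, and $\E\Nh\le\Nh(0)+\Lambda\sqrt p$.

(c) If $c_k=c$ for all $k$, then $\Lambda\le\kappa\sqrt{V_T}$ with $\kappa=\eta\beta\sum_{k<T}\min\{c,1\}^k$.
\end{lemma}

\begin{proof}
(a) Let $h=\xi-\tilde\xi$. By induction and Cauchy--Schwarz,
\[
\|\theta_{k+1}(\xi)-\theta_{k+1}(\tilde\xi)\|\le c_k\sqrt{v_k}\,\|(h_l)_{l<k}\|+\gamma\|h_k\|\le\sqrt{v_{k+1}}\,\|(h_l)_{l\le k}\| .
\]
Since $\xi_k$ is centered and independent of $\theta_k$, the numbers $e_k=\E\|\theta_k(\xi)-\theta_k(0)\|^2$ satisfy $e_{k+1}\le c_k^2e_k+p\gamma^2$. Hence $e_k\le pv_k$.

(b) For $A\ge0$, the function $y\mapsto\frac12(y+\sqrt{y^2+A})$ is $1$-Lipschitz. Therefore
\begin{equation}
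\label{eq:Nlip}
|\Nh(\xi)-\Nh(\tilde\xi)|\le\sum_{k<T}w_k|\Delta_k(\xi)-\Delta_k(\tilde\xi)|\le\eta\beta\sum_{k<T}w_k\|\theta_k(\xi)-\theta_k(\tilde\xi)\| ,
\end{equation}
and both claims follow from (a).

(c) If $c\le1$, then $v_k\le v_T$ gives $w_k\sqrt{v_k}\le c^{T-1-k}\sqrt{V_T}$. If $c>1$, then $w_k\sqrt{v_k}=\sqrt{V_k}/c\le\sqrt{V_T}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We work in the setting of Appendix~\ref{app:setting}, with $\gamma>0$ and any $\kappa>0$ such that $\Lambda\le\kappa\sqrt{V_T}$. By Lemma~\ref{lem:lip}(c), this includes the setting of the theorem. Both $\Nh$ and the weighted final iterate are Lipschitz in the noise:
\begin{equation}
\label{eq:twolip}
|\Nh(\xi)-\Nh(\tilde\xi)|\le\kappa\sqrt{V_T}\,\|\xi-\tilde\xi\|,\qquad
w_{T-1}\|\theta_T(\xi)-\theta_T(\tilde\xi)\|\le\sqrt{V_T}\,\|\xi-\tilde\xi\| .
\end{equation}

\paragraph{Part (i).}
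Lemma~\ref{lem:conc} gives the claim for $R_{\mathrm{mean}}$. Since $\Nh^{\mathrm{gd}}=\Nh(0)$, Lemma~\ref{lem:lip}(b) gives $R_{\mathrm{gd}}\ge R_{\mathrm{mean}}$. The difference $\Nh-\Nh^{\mathrm{pilot}}$ is a centered, $\kappa\sqrt{2V_T}$-Lipschitz function of the two noises, so Lemma~\ref{lem:conc} gives the claim for $R_{\mathrm{pilot}}$.

\paragraph{Reduction for parts (ii) and (iii).}
Let $R$ be the variable used for calibration. Fix $S$, and put
\[
P_r=\Prob\bigl((\sigma(r),\theta_{T+K})\in S\mid R=r\bigr),\qquad
Q_r=\Prob\bigl((\sigma(r),\theta'_{T+K}(\sigma(r)))\in S\bigr).
\]
We will exhibit a measurable function $\pi$ with $\E\pi(R)\le\ds$ and the following property. For each $r$, the conditional law of $\theta_{T+K}$ given $R=r$ is within total variation distance $\pi(r)$ of a law that is $\mu$-close to that of $\theta'_{T+K}(\sigma(r))$. This implies
\[
P_r\le e^\eps Q_r+\dm+\pi(r),\qquad Q_r\le e^\eps\bigl(P_r+\pi(r)\bigr)+\dm .
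\]
Integrating against the law of $R$ proves both inequalities of the theorem, with $\sigma'$ an independent copy of $\sigma(R)$. The couplings below serve only to prove these inequalities for each fixed $r$, so they need not be measurable in $r$.

\paragraph{Part (ii).}
Given $R=r$, the noise is still standard Gaussian. Corollary~\ref{cor:accounting} with $Y=\theta_T(\xi)$ gives the property with $\pi(r)=\Prob(\Nh>r)$. By independence, $\E\pi(R)=\Prob(\Nh>R)\le\ds$.

\paragraph{Part (iii).}
Let $R=R_{\mathrm{run}}$. By Bayes' rule, the conditional law $\nu_r$ of the training noise given $R=r$ has a density with respect to the standard Gaussian measure proportional to
\[
\xi\mapsto\exp\bigl(-|r-2\tau t-\Nh(\xi)|/\tau\bigr).
\]
By~\eqref{eq:twolip}, the logarithm of this density is $\alpha$-Lipschitz with $\alpha=\kappa\sqrt{V_T}/\tau$. Lemma~\ref{lem:transport} provides $\tilde\xi\sim\nu_r$ and a standard Gaussian $\xi$ with $\|\tilde\xi-\xi\|\le\alpha$ almost surely. Take this pair independent of the unlearning noise, and set $Y=\theta_T(\tilde\xi)$. Then $U_{\sigma(r)}(Y)$ has the conditional law of $\theta_{T+K}$ given $R=r$.

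By~\eqref{eq:twolip} and the choice of $\tau$,
\[
\Nh(\xi)+w_{T-1}\|Y-\theta_T(\xi)\|
\le\Nh(\tilde\xi)+(1+\kappa)\sqrt{V_T}\,\alpha
=\Nh(\tilde\xi)+\frac{\kappa(1+\kappa)V_T}{\tau}
=\Nh(\tilde\xi)+\tau t .
\]
Corollary~\ref{cor:accounting}, applied to $(\xi,Y)$ and $r$, therefore gives the property with $\pi(r)=\nu_r(\Nh+\tau t>r)$. Finally,
\[
\E\pi(R)=\Prob(\Nh+\tau t>R)=\Prob(\zeta<-t)=\tfrac12e^{-t}\le\ds .
\]
This completes the proof. \qed

\medskip
The statistic $\frac12\bigl(N+(N^2+4\mu^2V_T)^{1/2}\bigr)$ is at least $\Nh$, so Corollary~\ref{cor:accounting} holds for it. It also satisfies~\eqref{eq:Nlip}. Nothing else about $\Nh$ was used, so the theorem holds for this statistic as well.

\section{Proof of Theorem~\ref{thm:local}}

Let $\Pi_k$ be the Euclidean projection onto $\Omega_k$, which is $1$-Lipschitz. Consider the auxiliary dynamics with $\phi_k=\phi\circ\Pi_k$ and $\phi'_k=\phi'\circ\Pi_k$ for $k<T$, and $\phi_k=\phi'_k=\phi'$ for $k\ge T$. These maps fit Appendix~\ref{app:setting}, with $\Lambda=\kappa_i\sqrt{V_T}$. By Appendix~\ref{app:main}, both calibrations satisfy~\eqref{eq:def} for the auxiliary dynamics.

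Without noise, the auxiliary run on $D$ is $(\bar\theta_k)$. In particular, $R_{\mathrm{gd}}$ is the same for the true and auxiliary dynamics. Let $(\bar\theta'_k)$ be the noiseless auxiliary reference run. For $k<T$,
\[
\|\bar\theta'_{k+1}-\bar\theta_{k+1}\|
\le\|\phi'(\Pi_k\bar\theta'_k)-\phi'(\bar\theta_k)\|+\|\phi'(\bar\theta_k)-\phi(\bar\theta_k)\|
\le c_k\|\bar\theta'_k-\bar\theta_k\|+\eta\|\nabla\ell_i(\bar\theta_k)\| ,
\]
so $\|\bar\theta'_k-\bar\theta_k\|\le b_k$. By Lemmas~\ref{lem:lip}(a) and~\ref{lem:conc}, at time $k$ each auxiliary run is within $\sqrt{v_k}\bigl(\sqrt p+\sqrt{2\log(T/\delta')}\bigr)$ of its noiseless version, except with probability $\delta'/T$. By~\eqref{eq:radius} and a union bound, each auxiliary run lies in $\Omega_k$ at all times $k<T$ with probability at least $1-\delta'$.

On that event no projection acts. The auxiliary run, including its sensitivities, then coincides with the true run driven by the same randomness. Each probability in~\eqref{eq:def} thus changes by at most $\delta'$ when we return to the true dynamics with the same $\sigma'$. This adds $(1+e^\eps)\delta'$ to $\delta$. \qed

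\section{Proof of Theorem~\ref{thm:sgd}}

\paragraph{Concentration given the visits.}
Condition on $I$, and let $m_I=\E[\Nh\mid I]$. Then $\Nh$ is a function of the independent variables $\xi_l$ and $J_{j,l}=\mathbf 1_{\{j\in B_l\}}$, for $l<T$ and $j\ne i$. If $\theta_{l+1}$ moves by a distance $y$ and the later variables are kept fixed, then $\theta_k$ moves by at most $c^{k-1-l}y$ for $k>l$. As in~\eqref{eq:Nlip}, $\Nh$ changes by at most
\[
\eta\beta\sum_{k\in I,\ k>l}w_k\,c^{k-1-l}\,y=g_l\,y .
\]
Hence $\Nh$ is $\gamma g_l$-Lipschitz in $\xi_l$, and flipping $J_{j,l}$ changes it by at most $\eta Cg_l$.

Reveal these variables one at a time and consider the Doob martingale of $\Nh$. By independence, both properties are preserved when the unrevealed variables are integrated out. By Lemma~\ref{lem:conc}, the increment for $\xi_l$ has conditional log-moment generating function at most $u^2\gamma^2g_l^2/2$. The increment for $J_{j,l}$ is $(J_{j,l}-q)A$, where $A$ is predictable and $|A|\le\eta Cg_l$. It is bounded by $b:=\eta C\max_lg_l$ and has conditional variance at most $q\eta^2C^2g_l^2$. Bernstein's bound on the moment generating function gives, for $|u|b<3$,
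\[
\log\E\bigl[e^{u(\Nh-m_I)}\mid I\bigr]\le\frac{u^2s^2}{2(1-|u|b/3)},\qquad s^2:=(\gamma^2+nq\eta^2C^2)\sum_{l<T}g_l^2 .
\]
Since $r_I=s\sqrt{2x}+bx/3$, the sub-gamma tail bound \citep[Section~2.4]{blm} yields
\begin{equation}
\label{eq:sgdconc}
\Prob(|\Nh-m_I|>r_I)\le2e^{-x}=\delta/3 .
\end{equation}

\paragraph{Decoupling.}
Let $R=\Nh+r_I(x+\zeta)/\eps_1$ and $R^\circ=m_I+r_I(x+\zeta)/\eps_1$. Let $\omega$ denote all the training randomness. Fix $S$, and define
\[
\psi(\omega,r)=\mathbf 1_{\{\Nh(\omega)\le r\}}\;\Prob\bigl((\sigma(r),U_{\sigma(r)}(\theta_T(\omega)))\in S\bigr),
\]
where the probability is over the unlearning batches and noise. Fix $\omega$ with $|\Nh-m_I|\le r_I$. If $r_I>0$, the conditional laws of $R$ and $R^\circ$ are Laplace laws with density ratio at most $e^{\eps_1}$. If $r_I=0$, then $R=R^\circ$. Moreover, $\Prob(R<\Nh)\le e^{-x}/2=\delta/12$. Together with~\eqref{eq:sgdconc}, this gives
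\[
\Prob\bigl((\sunl,\theta_{T+K})\in S\bigr)\le\frac{\delta}{12}+\frac\delta3+e^{\eps_1}\,\E\psi(\omega,R^\circ).
\]

\paragraph{Accounting.}
Condition on $\zeta$ and on the batches of both phases. Then $R^\circ$ is a constant, the noise is standard Gaussian, and the gradient maps of $f_{B_k}$ and $f_{B_k\setminus\{i\}}$ fit Appendix~\ref{app:setting}. Apply Corollary~\ref{cor:accounting} with $Y=\theta_T$. Its vector $W$ equals the output on $\{\Nh\le R^\circ\}$, so averaging over the conditioning gives
\[
\E\psi(\omega,R^\circ)\le e^{\eps_2}\,\Prob\bigl((\sigma',\theta'_{T+K}(\sigma'))\in S\bigr)+e^{-\eps_1}\delta/2,\qquad\sigma':=\sigma(R^\circ).
\]
Here the reference run uses fresh Gaussian noise and the batches $B_k\setminus\{i\}$, which are Poisson batches of $\Di$. They are independent of $(I,\zeta)$, hence of $\sigma'$. Since $\frac1{12}+\frac13+\frac12<1$, inequality~\eqref{eq:def} follows. \qed

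\section{Proofs for Section~\ref{sec:comparisons}}

\subsection{Proof of Corollary~\ref{cor:ridge}}

(a) By a union bound, $\Delta_k\le s_k$ for all $k<T$ with probability at least $1-\ds$. On this event $N^s-M_j\ge\sum_{k<j}w_ks_k\ge0$, so~\eqref{eq:feas} gives $N^s(N^s-M_j)\ge\mu^2V_j$ for all $j$. The function $y\mapsto y(y-M_j)$ is strictly increasing on $[M_j,\infty)$. By~\eqref{eq:root}, $n_j\le N^s$ for all $j$, that is, $\Nh\le N^s$.

(b) Here $c<1$, so $V_T$ and $\kappa$ are bounded in $T$. The sum $\sum_{k\ge T}w_k^2$ does not depend on $T$. It therefore suffices to prove the claims for $N^s$ and for the three values of $R$.

The iterates are Gaussian. Each coordinate of the residual $x_i^\top\theta_{T-1}-y_i$ has variance at least $\gamma^2\|x_i\|^2$, the contribution of $\xi_{T-2}$. Choose the sign of one coordinate so that its mean is nonnegative. Since $\Delta_{T-1}=\eta\|x_i\|\,\|x_i^\top\theta_{T-1}-y_i\|$, we obtain
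\[
N^s\ge c^Ks_{T-1}\ge c^K\eta\gamma\|x_i\|^2\,\Phi^{-1}(1-\ds/T)=\Omega(\sqrt{\log T}).
\]
Noiseless gradient descent converges because $\phi$ is a strict contraction, so its sensitivities are bounded. As $\sum_{k<T}w_k\le1/(1-c)$, inequality~\eqref{eq:sandwich} shows that $R_{\mathrm{gd}}$ is bounded. So are $R_{\mathrm{mean}}\le R_{\mathrm{gd}}$ and $\E|R_{\mathrm{run}}|\le\E\Nh+\tau(2t+1)$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $e=y_ix_i/\|x_i\|$. Then $-\eta\nabla\ell_i(\theta_k)=\Delta_ke$, and $\langle e,\nabla f_{\Di}(\theta)\rangle=\lambda\langle e,\theta\rangle$ by orthogonality. Unrolling the recursion along $e$ gives
\[
\langle e,\theta_{T+K}\rangle-c^{T+K}\langle e,\theta_0\rangle=N+Z,\qquad Z=\sum_kw_k\gamma_k\langle e,\xi_k\rangle\sim\mathcal N(0,V(\sigma)).
\]
For the reference run, the same quantity has the law of $Z$.

Let $r=\E N-\kappa\sqrt{2tV_T}$. We may assume $r>0$. The variable $N$ also satisfies~\eqref{eq:Nlip}, so $\Prob(N<r)\le\ds$ by Lemma~\ref{lem:conc}. For every $u\in\R$, the unlearning guarantee then gives
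\[
\Prob(r+Z>u)\le\Prob(N+Z>u)+\ds\le e^\eps\,\Prob(Z>u)+\delta+\ds .
\]
Taking the extremal half-line, we get $\delta_\eps\bigl(r/\sqrt{V(\sigma)}\bigr)\le\delta+\ds$, which is the claim. \qed

\subsection{Proof of Proposition~\ref{prop:plugin}}

Take $p=1$, $\eta=\gamma=1$, $\theta_0=0$, $T=2$ and $K=1$. Let $f_{\Di}=0$ and $\ell_i(\theta)=g\theta+\beta\theta^2/2$, where $2g=\mu\sqrt3$. Assumption~\ref{ass:lip} holds with $c=1$, and we have $\kappa=2\beta$, $V_j=j$ and $V(\sigma)=2+2\sigma^2$. The sensitivities are $\Delta_0=g$ and $\Delta_1=|g+\beta(\xi_0-g)|$.

Fix the noise and let $\beta\to0$. The three terms in~\eqref{eq:Nhat} tend to $2g$, $\frac g2(1+\sqrt{19/3})$ and $2g\sqrt{2/3}$, and the first is strictly the largest. Hence $\Nh=2g-\beta g+\beta\xi_0$ for small $\beta$. Let $s_\beta=\sigma(2g-\beta g+b(\beta))$. Since $2g>\mu\sqrt{V_T}$, the function $\sigma(\cdot)$ is strictly increasing near $2g$. For small $\beta$, we thus have $\sunl>s_\beta$ if and only if $\xi_0>0$. Moreover $2\sunl^2\to1$, so $\theta_3\to Z-2g$ with $Z=\xi_0+\xi_1+\xi_2$.

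Consider the set
\[
S_\beta=\{(s,\theta):s>s_\beta,\ \theta>0\}\cup\{(s,\theta):s\le s_\beta,\ \theta<0\}.
\]
Given any independent level $\sigma'$, the reference output is a centered nondegenerate Gaussian variable. The reference probability of $S_\beta$ is therefore $1/2$, and the right-hand side of~\eqref{eq:def} is $e^\eps/2+\delta<0.57$.

By dominated convergence, the left-hand side tends to
\[
\Prob\bigl(\xi_0(Z-2g)>0\bigr)\ge\Prob(\xi_0Z>0)-\Prob(0<Z\le2g)
=\frac12+\frac{\arcsin(1/\sqrt3)}{\pi}-\Bigl(\Phi(\mu)-\frac12\Bigr),
\]
where we used the orthant formula for a Gaussian pair with correlation $1/\sqrt3$. The $(\eps,\dm)$ inequality for $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$, applied to $(0,\infty)$, gives $\Phi(\mu)\le e^\eps/2+\dm<0.57$. Since $\arcsin(1/\sqrt3)/\pi>0.19$, the limit exceeds $0.62$. Thus~\eqref{eq:def} fails for all small $\beta$. \qed

\end{document}
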